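\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\CC}{\mathbb C}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\CQT}{\mathcal{CQT}}
\newcommand{\AQT}{\mathcal{AQT}}
\newcommand{\cu}{\mathbf i}
\newcommand{\nw}[1]{\lVert #1\rVert_{\W}}
\newcommand{\nf}[1]{\lVert #1\rVert_{\F}}
\newcommand{\nq}[1]{\lVert #1\rVert_{\CQT}}
\newcommand{\no}[1]{\lVert #1\rVert_{2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{On analytic functions of quasi-Toeplitz matrices:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

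\begin{abstract}
Let $A=T(a)+E$, where $T(a)=(a_{j-i})_{i,j\ge1}$ is a semi-infinite Toeplitz
matrix whose symbol $a(z)=\sum_{k\in\ZZ}a_kz^k$ satisfies
$\sum_k|ka_k|<\infty$, and the entries of $E$ are absolutely summable.
A theorem of Bini, Massei and Meini states that $f(A)$ has the same form, with
symbol $f(a(z))$, whenever $f$ is analytic in a neighborhood of the spectrum of
$A$ on $\ell^2$. We give a short and self-contained proof. It rests on one
identity, which compares the resolvent of $A$ with that of the bi-infinite
Toeplitz matrix with the same symbol. No algebra structure on the class, no
Wiener--Hopf factorization and no quadrature scheme is needed. The argument
gives an explicit bound on the correction of $f(A)$, and the power series and
Laurent series versions of the theorem follow from it.
\end{abstract}

\section{Introduction}
A function of a bounded infinite matrix can be defined by a series or by the
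Dunford--Cauchy integral, just as for a finite matrix \cite{higham,rudin}. In
order to compute it, one needs to know that the result can be described, up to
a small error, by finitely many numbers. It is therefore useful to have classes
of structured matrices which are preserved by analytic functions.

The Toeplitz matrices $T(a)=(a_{j-i})_{i,j\ge1}$, for which we refer to
\cite{bs}, do not form such a class, since they are not even closed under
squaring. Motivated by random walks in the quarter plane, Bini, Massei and Meini
\cite{qbd} studied the larger class $\CQT$ of matrices $A=T(a)+E$ with
$\sum_k|ka_k|<\infty$ and $\sum_{i,j}|e_{i,j}|<\infty$. The exponential of these
matrices is treated in \cite{exp}. The main result of \cite{bmm} is that, for
$f$ analytic in a neighborhood of the spectrum of $A$ on $\ell^2$,
\begin{equation}\label{eq:intro}
f(A)=T(f(a))+E_{f(a)}\in\CQT .
\end{equation}
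This is \cite[Theorem 4.2]{bmm}, while \cite[Theorems 3.1 and 3.4]{bmm} are its
versions for power series and Laurent series. We follow the numbering of the
arXiv versions throughout. Later papers consider classes in which the correction
is only required to be compact \cite{toolbox,robol,means}, a condition which
does not imply the summability of its entries.

The proof in \cite{bmm} has several layers. The formula which expresses
$T(a)T(b)-T(ab)$ through Hankel matrices is used in \cite{qbd} to show that
$\CQT$ is a Banach algebra. Then the trapezoidal sums for the Dunford--Cauchy
integral are shown to be a Cauchy sequence in this algebra. That step takes for
granted that the resolvent of $A$ on $\ell^2$ belongs to $\CQT$, which is the
real difficulty and is not a formal consequence of the Banach algebra property.
For $E=0$ it is obtained in \cite[Section 3.1]{qbd} from the Wiener--Hopf
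factorization of the symbol, and finitely supported corrections can be added by
the Sherman--Morrison--Woodbury formula \cite[Section 3.3]{toolbox}.

In this paper we prove \eqref{eq:intro} without any of these tools. We border
$A$ and its resolvent $R$ with zeros, and compare them with the
\emph{bi-infinite} Toeplitz matrix $L$ associated with $a(z)$ and with its
resolvent $G$, which is again Toeplitz. If $P$ is the projection onto the
positive indices, then
\[
R-PG=G\,(U+VRU)\,G,\qquad U=A-PL,\quad V=A-LP .
\]
The entries of $U$ and $V$ are visibly summable, and those of $R$ are bounded.
Hence the right-hand side has summable entries, and integrating gives
\eqref{eq:intro}. Besides the definition of $f(A)$, the proof uses only
Cauchy's formula and elementary facts on Fourier series.

The ingredients have a history. Expanding a resolvent twice, so that the unknown
factor stands between two regular ones, is a standard device in the theory of
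spectrally invariant algebras; see Schweitzer \cite[Section 5]{schweitzer} and
the semi-ideals of Lauter, Monthubert and Nistor \cite[Section 2.1]{lmn}. The
closest argument that we can assemble from that theory uses $T(1/(\lambda-a))$
as an approximate inverse of $\lambda I-A$. It avoids the factorization, but
still goes through the product formula and through Hankel matrices which depend
on $\lambda$. Working with $G$, which is an exact inverse, removes these steps
as well. The splitting of $L$ by $P$ and $I-P$ is classical and appears, for
instance, in the work of Krein presented in \cite[Section 3]{bks}. The two
lemmas of Section~\ref{sec:lemmas} are also classical, and we include their
proofs. What we contribute is the way these elements are combined.

The paper is organized as follows. Section~\ref{sec:prel} contains the notation
and two facts about the symbol. In Section~\ref{sec:res} we prove the resolvent
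identity, and in Section~\ref{sec:int} we deduce the main theorem.
Section~\ref{sec:series} derives the results on series, and
Section~\ref{sec:conc} contains some final remarks.

\section{Definitions and preliminaries}\label{sec:prel}
Let $\TT$ be the unit circle, $\ZZ^+$ the set of positive integers and $\cu$ the
imaginary unit. The Wiener class $\W$ consists of the functions
$a(z)=\sum_{k\in\ZZ}a_kz^k$ on $\TT$ with $\nw a=\sum_k|a_k|<\infty$.
Multiplying the series gives $\nw{ab}\le\nw a\nw b$. We write $a\in\W_1$ if,
in addition, $\nw{a'}=\sum_k|ka_k|<\infty$.

For a matrix $X=(x_{i,j})$ we set $\nf X=\sum_{i,j}|x_{i,j}|$, and we write
$X\in\F$ if this sum is finite. The norm of $\ell^2$ and the induced operator
norm are denoted by $\no{\cdot}$, so that $|x_{i,j}|\le\no X\le\nf X$.
With $a\in\W$ we associate the matrices
\[
T(a)=(a_{j-i})_{i,j\in\ZZ^+},\qquad L(a)=(a_{j-i})_{i,j\in\ZZ}.
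\]
Since $L(a)=\sum_ka_kS^k$, where $S$ is the unitary shift $(Sx)_i=x_{i+1}$, we
have
\[
\no{T(a)}\le\no{L(a)}\le\nw a,\qquad L(a)L(b)=L(ab).
\]

\subsection{Quasi-Toeplitz matrices}
The following classes are those of \cite{bmm}.

\begin{definition}
The class $\CQT$ consists of the matrices $A=T(a)+E$ with $a\in\W_1$ and
$E\in\F$. We call $a$ the \emph{symbol} and $E$ the \emph{correction} of $A$,
and we set
\[
\nq A=\nw a+\nw{a'}+\nf E .
\]
We write $A\in\AQT$ if, moreover, $a$ extends analytically to an open annulus
containing $\TT$.
\end{definition}

The decomposition is unique, because $a_k$ is the limit of the entries along the
$k$th diagonal of $A$. Clearly $\no A\le\nq A$. We denote by $\Lambda$ the
spectrum of $A$ on $\ell^2(\ZZ^+)$, and by $R(\lambda)=(\lambda I-A)^{-1}$,
$\lambda\notin\Lambda$, its resolvent.

\subsection{Two properties of the symbol}\label{sec:lemmas}
The first lemma is a case of Wiener's $1/f$ theorem. For differentiable symbols
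it reduces to a well-known application of Parseval's identity
\cite[Section I.6]{katz}.

\begin{lemma}\label{lem:g}
Let $a\in\W_1$, and let $\lambda$ have distance $d>0$ from $a(\TT)$. Then
$g=1/(\lambda-a)$ belongs to $\W_1$, and
\[
\nw g\le\omega(\lambda):=\frac1d+\frac{2\nw{a'}}{d^2},\qquad
\nw{g'}\le\omega(\lambda)^2\nw{a'} .
\]
\end{lemma}

\begin{proof}
The function $g$ is continuously differentiable on $\TT$, with $|g|\le1/d$ and
$|g'|=|a'g^2|\le\nw{a'}/d^2$. By the Cauchy--Schwarz inequality and Parseval's
identity, its Fourier coefficients satisfy
\[
\sum_k|g_k|\le|g_0|+\Bigl(\sum_{k\ne0}k^{-2}\Bigr)^{1/2}
\Bigl(\sum_k|kg_k|^2\Bigr)^{1/2}
\le\max_\TT|g|+\frac{\pi}{\sqrt3}\max_\TT|g'|\le\omega(\lambda).
\]
The second bound follows from $g'=a'g^2$.
\end{proof}

The next lemma shows that the condition on $a(\TT)$ which is imposed in
\cite[Theorem 4.2]{bmm} holds automatically.

\begin{lemma}\label{lem:spec}
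If $A=T(a)+E\in\CQT$, then $a(\TT)\subseteq\Lambda$.
\end{lemma}

\begin{proof}
Let $z\in\TT$. Put $x_j=z^j$ for $1\le j\le n$, and $x_j=0$ for all other
integers $j$. The $i$th entry of $(A-a(z)I)x$ is
$\sum_ka_k(x_{i+k}-z^kx_i)+(Ex)_i$. For each $k$, the difference in parentheses
has modulus $1$ for at most $2|k|$ values of $i$, and vanishes otherwise. Thus
the $\ell^1$ norm of $(A-a(z)I)x$, and so also its $\ell^2$ norm, is at most
$2\nw{a'}+\nf E$. Since $\no x=\sqrt n$ is arbitrarily large, $A-a(z)I$ has no
bounded inverse.
\end{proof}

\section{Resolvent of a CQT matrix}\label{sec:res}
The following result is the core of the proof.

\begin{theorem}\label{thm:res}
Let $A=T(a)+E\in\CQT$, $\nu=\nw{a'}+\nf E$ and $\lambda\notin\Lambda$. Then
$R(\lambda)\in\CQT$, its symbol is $g=1/(\lambda-a)$, and
\begin{equation}\label{eq:resbound}
\nf{R(\lambda)-T(g)}\le\omega(\lambda)^2\bigl(\nu+\nu^2\no{R(\lambda)}\bigr).
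\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:g} and \ref{lem:spec}, $g\in\W_1$. Put $L=L(a)$ and $G=L(g)$,
so that $G=(\lambda I-L)^{-1}$. We regard every semi-infinite matrix as an
operator on $\ell^2(\ZZ)$ by bordering it with zeros. Let $P$ be the orthogonal
projection onto $\ell^2(\ZZ^+)$ and write $R=R(\lambda)$. Then
\[
A=PLP+E,\qquad R=PR=RP,\qquad \lambda R-RA=\lambda R-AR=P .
\]
Consider the matrices
\[
U=A-PL=E-PL(I-P),\qquad V=A-LP=E-(I-P)LP .
\]
In each of the blocks $PL(I-P)$ and $(I-P)LP$, the coefficient $a_k$ occupies at
most $|k|$ positions. Therefore $\nf U\le\nu$ and $\nf V\le\nu$.

From the definition of $U$ and $V$ we get
\[
R(\lambda I-L)=P+RU,\qquad(\lambda I-L)R=P+VR,
\]
that is, $R=PG+RUG$ and $R=GP+GVR$. Inserting the second equation in the
right-hand side of the first one, and using $PU=U$, we arrive at
\begin{equation}\label{eq:key}
R-PG=GXG,\qquad X=U+VRU .
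\end{equation}
Now we sum the moduli of the entries:
\begin{align*}
\nf{VRU}&\le\sum_{i,j,k,l}|v_{i,j}|\,|r_{j,k}|\,|u_{k,l}|\le\nu^2\no R,\\
\nf{GXG}&\le\sum_{i,j,k,l}|g_{j-i}|\,|x_{j,k}|\,|g_{l-k}|=\nw g^2\,\nf X .
\end{align*}
Hence $\nf{R-PG}\le\omega(\lambda)^2(\nu+\nu^2\no R)$. Since
$R-T(g)=(R-PG)P$ is a submatrix of $R-PG$, this proves \eqref{eq:resbound}.
\end{proof}

\section{Function of a CQT matrix: the contour integral}\label{sec:int}
Let $f$ be analytic in an open set $\Omega$ which contains a compact set $K$. We
say that $\Gamma$ \emph{surrounds $K$ in $\Omega$} if it is a finite system of
closed rectifiable curves in $\Omega\setminus K$ whose total winding number is
$1$ about each point of $K$ and $0$ about each point outside $\Omega$. Such a
contour always exists. If $\Gamma$ surrounds $\Lambda$ in $\Omega$, one defines
\begin{equation}\label{eq:def}
f(A)=\frac1{2\pi\cu}\int_\Gamma f(\lambda)R(\lambda)\,d\lambda .
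\end{equation}
This operator does not depend on $\Gamma$, and it has its usual meaning when $f$
is a rational function with no poles in $\Omega$ \cite[Chapter 10]{rudin}. The
setting of \cite[Section 4]{bmm} is the case where $\Gamma$ is the boundary of a
domain enclosing $\Lambda$.

\begin{theorem}\label{thm:main}
Let $A=T(a)+E\in\CQT$, and let $f$ be analytic in an open set
$\Omega\supseteq\Lambda$. Then
\[
f(A)=T(f(a))+E_{f(a)},\qquad f(a)\in\W_1,\quad E_{f(a)}\in\F,
\]
so that $f(A)\in\CQT$. If $A\in\AQT$, then $f(A)\in\AQT$. Moreover, if $\Gamma$
surrounds $\Lambda$ in $\Omega$ and $\nu=\nw{a'}+\nf E$, then
\begin{align}
\nf{E_{f(a)}}&\le\frac1{2\pi}\int_\Gamma|f(\lambda)|\,\omega(\lambda)^2
\bigl(\nu+\nu^2\no{R(\lambda)}\bigr)\,|d\lambda|,\label{eq:corr}\\
\nq{f(A)}&\le C\max_\Gamma|f|,\label{eq:cont}
\end{align}
where $C$ depends only on $A$ and $\Gamma$.
\end{theorem}

\begin{proof}
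Put $g_\lambda=1/(\lambda-a)$ and $b=f(a)$. Since $a(\TT)\subseteq\Lambda$,
Cauchy's formula gives
$b(z)=\frac1{2\pi\cu}\int_\Gamma f(\lambda)g_\lambda(z)\,d\lambda$ for
$z\in\TT$. Taking Fourier coefficients and comparing with \eqref{eq:def}, we
find that
\[
b_k=\frac1{2\pi\cu}\int_\Gamma f(\lambda)(g_\lambda)_k\,d\lambda,\qquad
f(A)_{i,j}-b_{j-i}=\frac1{2\pi\cu}\int_\Gamma f(\lambda)
\bigl(R(\lambda)-T(g_\lambda)\bigr)_{i,j}\,d\lambda .
\]
These are integrals of continuous scalar functions. We take moduli and sum under
the integral sign. By Theorem \ref{thm:res}, the second formula gives
\eqref{eq:corr} for $E_{f(a)}=(f(A)_{i,j}-b_{j-i})$. By Lemma \ref{lem:g}, the
first one gives
\[
\sum_k(1+|k|)|b_k|\le\frac1{2\pi}\int_\Gamma|f(\lambda)|
\bigl(\omega(\lambda)+\omega(\lambda)^2\nw{a'}\bigr)\,|d\lambda| .
\]
The functions $\omega(\lambda)$ and $\no{R(\lambda)}$ are continuous, hence
bounded, on $\Gamma$. Therefore $b\in\W_1$, $E_{f(a)}\in\F$, and \eqref{eq:cont}
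holds.

Finally, if $a$ is analytic near $\TT$, then it maps a sufficiently thin annulus
containing $\TT$ into the open set $\Omega$, and $f(a(z))$ is analytic in that
annulus.
\end{proof}

\subsection{Computational aspects}
We add two consequences which concern the computations in \cite{bmm}.

The first one is that the trapezoidal rule converges in the norm of $\CQT$.
Suppose that $\Gamma$ has a periodic $C^1$ parametrization $\gamma(t)$ of period
$1$. The trapezoidal sum for \eqref{eq:def} with nodes $t_k=k/n$ is $r_n(A)$,
where
\[
r_n(x)=\frac1{2\pi\cu n}\sum_{k=1}^n
\frac{f(\gamma(t_k))\gamma'(t_k)}{\gamma(t_k)-x}.
\]
Let $\Omega_0$ be the open set of points about which $\Gamma$ has winding number
$1$, so that $\Lambda\subseteq\Omega_0\subseteq\Omega$. The $r_n$ are Riemann
sums for Cauchy's formula, and converge to $f$ uniformly on compact subsets of
$\Omega_0$. Applying \eqref{eq:cont} to $f-r_n$, with a contour which surrounds
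$\Lambda$ in $\Omega_0$, we obtain $\nq{f(A)-r_n(A)}\to0$.

The second one concerns finite matrices. Let $a\in\W_1$, let $T_m(a)$ be the
leading $m\times m$ block of $T(a)$, and let $A_m=T_m(a)+E_m$, where $E_m$ is any
$m\times m$ matrix. Take for $P$ the projection onto the indices $1,\dots,m$.
The coefficient $a_k$ still occupies at most $|k|$ positions in each of
$PL(I-P)$ and $(I-P)LP$. Thus the proof of \eqref{eq:resbound} applies unchanged
to every $\lambda$ outside the union $K$ of $a(\TT)$ and the spectrum of $A_m$.
If $f$ is analytic in an open set $\Omega\supseteq K$ and $\Gamma$ surrounds $K$
in $\Omega$, integration gives
\[
\nf{f(A_m)-T_m(f(a))}\le\frac1{2\pi}\int_\Gamma|f(\lambda)|\,\omega(\lambda)^2
\bigl(\nu_m+\nu_m^2\no{(\lambda I-A_m)^{-1}}\bigr)\,|d\lambda|,
\]
where $\nu_m=\nw{a'}+\nf{E_m}$. This bound is uniform in $m$, provided that one
contour serves for all $m$, and that $\nf{E_m}$ and the resolvent norms on
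$\Gamma$ remain bounded.

\section{Function of a CQT matrix: series representations}\label{sec:series}
Series need no separate analysis, since \eqref{eq:cont} turns uniform convergence
on $\Gamma$ into convergence in the norm of $\CQT$.

\begin{corollary}\label{cor:series}
Let $A=T(a)+E\in\CQT$. Let $f(x)=\sum_kf_kx^k$ be either a power series which
converges in the disk $\Omega=\{|x|<\rho\}$, or a Laurent series which converges
in the annulus $\Omega=\{r<|x|<\rho\}$. If $\Lambda\subseteq\Omega$, then
$\sum_kf_kA^k$ converges in the norm $\nq{\cdot}$ to
$f(A)=T(f(a))+E_{f(a)}\in\CQT$, and $f(A)\in\AQT$ if $A\in\AQT$.

The condition $\Lambda\subseteq\Omega$ holds for the disk if $\nq A<\rho$, and
for the annulus if, in addition, $A$ is invertible and $\nq{A^{-1}}<1/r$.
\end{corollary}

\begin{proof}
Let $\Gamma$ surround $\Lambda$ in $\Omega$. The partial sums
$\varphi_n(x)=\sum_{|k|\le n}f_kx^k$ converge to $f$ uniformly on $\Gamma$, so
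Theorem \ref{thm:main} yields
\[
\nq{f(A)-\varphi_n(A)}\le C\max_\Gamma|f-\varphi_n|\to0,
\]
together with the structure of $f(A)$. For the last claim, every
$\lambda\in\Lambda$ satisfies $|\lambda|\le\no A\le\nq A$. If $A$ is invertible,
then $A^{-1}\in\CQT$ by Theorem \ref{thm:res}, and
$|\lambda|^{-1}\le\no{A^{-1}}\le\nq{A^{-1}}$.
\end{proof}

The norm conditions in the last part of the corollary are those assumed in
\cite[Theorems 3.1 and 3.4]{bmm}, so both theorems are contained in it.

\section{Conclusions}\label{sec:conc}
We have shown that the invariance of $\CQT$ and $\AQT$ under functions analytic
in a neighborhood of the spectrum follows from the single identity
\eqref{eq:key}. The condition $\sum_k|ka_k|<\infty$ has a plain meaning in this
proof: it says that the entries which are discarded when $L(a)$ is cut between
the indices $0$ and $1$ are absolutely summable.

The paper \cite{bmm} also gives, in its Theorems 3.2 and 3.3, estimates of the
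correction for power series in terms of $\sum_k|f_k|x^k$. These are separate
results, which we have not reproved. The bound \eqref{eq:corr} applies to more
general functions, but it involves the norm of the resolvent, and we do not
claim that it is sharper when both are available.

\end{document}
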